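# Adaptive support estimation in tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the convex support of a density $f$ on $\mathbb R^d$ from $n$ tomographic observations, each of which is a random hyperplane through an unobserved sample point. The estimator is a convex set of least mean width that meets all the hyperplanes, and it has no tuning parameter. In the plane, its boundary is a shortest closed curve visiting all observed lines. If $f$ is bounded below by a multiple of the $\alpha$-th power of the distance to the boundary, the estimator attains the rate $n^{-1/(d+\alpha)}$ for the $L^p$ distance between support functions, $p<\infty$, and the rate $(\log(n)/n)^{1/(d+\alpha)}$ for the Hausdorff distance. Both rates are minimax optimal. Compared with observing the sample points, tomography therefore costs nothing in the first case and exactly a logarithmic factor in the second. For uniform densities, the rate $n^{-1/d}$ is a local lower bound at every convex body. We also determine the minimax rates for random flats of any dimension, over general and over smooth bodies, and show that the same estimator attains all of them.

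## 1. Introduction

We study the positron emission tomography (PET) model in dimension $d\ge2$. The data are i.i.d. pairs $(S_i,U_i)$, $i=1,\dots,n$, with density $\rho_d^{-1}\mathcal R[f]$ on $\mathbb S^{d-1}\times\mathbb R$. Here $\mathcal R[f]$ is the Radon transform of an unknown density $f$, and $\rho_d$ is the area of the unit sphere. Our target is the support $K$ of $f$, which we assume to be a convex body.

Most of the theory for this model concerns $f$ itself, see Johnstone and Silverman [14] and Cavalier [8]. Brenner Miguel and Steck [3] prove that a spectral cut-off estimator is pointwise minimax over Sobolev ellipsoids, and they select the cut-off from the data. They also simulate the uniform density on a disc, which violates their assumptions, and notice that its support is still recovered. This raises the question of how accurately the support can be recovered.

The variance bound in [3] has order $m^{2d-1}/n$ at cut-off $m$, which suggests the resolution $n^{-1/(2d-1)}$. We show that for a uniform density on a convex body the answer is $n^{-1/d}$, up to a logarithm and whatever the shape of the body. This is also the worst-case rate for a direct sample from $f$.

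The closest work in tomography is by Goldenshluger and Spokoiny [11], who estimate the support function of a planar convex set from a Radon transform observed in Gaussian white noise. Candès and Donoho [7] treat images with edges under the same type of noise. Our problem is different, because in PET no observed hyperplane misses $K$. For direct samples, the convex hull is analysed by Korostelev et al. [16], Dümbgen and Walther [9] and Brunel [4]. Samples with additive errors are considered in [5], and noisy measurements of a support function in [10, 12]. We know of no earlier minimax rates for the support in the PET model.

The rest of this section introduces the estimator and a deterministic bound on its error. Section 2 contains the upper and lower bounds on the risk. Section 3 covers flats of lower dimension and adaptation to smooth boundaries. All proofs are in the Appendix.

**Radon transform and support function.** Let $B$ be the closed Euclidean unit ball, $|\cdot|$ the volume and $\sigma$ the surface measure on $\mathbb S^{d-1}$. The value $\mathcal R[f](s,u)$ is the integral of $f$ over $\{y:\langle y,s\rangle=u\}$. We may therefore write $U_i=\langle X_i,S_i\rangle$, where $X_i$ has density $f$ and $S_i$ is uniform and independent of $X_i$. We observe the hyperplane
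$$H_i:=\{y:\langle y,S_i\rangle=U_i\},$$
but not the point $X_i\in H_i$. The normal space of $H_i$ is $N_i:=\mathbb RS_i$.

A non-empty compact convex set $M$ has support function $h_M(\xi):=\max_{y\in M}\langle y,\xi\rangle$ and mean width $w(M):=2\rho_d^{-1}\int h_M\,\mathrm d\sigma$. We have $c_d\operatorname{diam}M\le w(M)\le\operatorname{diam}M$ for some $c_d>0$. Our losses are
$$\delta_p(M,K):=\|h_M-h_K\|_{L^p(\sigma/\rho_d)},\qquad p\in[1,\infty].$$
They increase with $p$, and $\delta_\infty$ is the Hausdorff distance.

**Estimation strategy.** We place one point on each hyperplane so that the convex hull is as narrow as possible:
$$\widehat K:=\operatorname{conv}\{\widehat Y_1,\dots,\widehat Y_n\},\qquad(\widehat Y_i)_{i\le n}\in\operatorname*{arg\,min}_{y_1\in H_1,\dots,y_n\in H_n}\int\max_{i\le n}\langle y_i,s\rangle\,\mathrm d\sigma(s).\tag{1.1}$$
This is a convex programme with linear constraints. Call a compact convex set a *transversal* if it meets every $H_i$. Then $K$ is a transversal, and $\widehat K$ has the least mean width among all transversals.

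Let $n\ge d+2$ and put $\gamma:=\min_{\|u\|=1}\max_{i\le d+2}|\langle S_i,u\rangle|$, which is almost surely positive. Every transversal $M$ satisfies
$$\gamma\|y-x\|\le\operatorname{diam}M+\operatorname{diam}K\qquad\text{for }y\in M,\ x\in K.\tag{1.2}$$
Hence the minimum in (1.1) is attained. Our results hold for every measurable choice of minimiser.

For $d=2$ the perimeter equals $\pi w$, so (1.1) is the travelling salesman problem for lines, which can be solved in polynomial time [15]. Fitting the narrowest model that is consistent with all the data is also the principle behind interval predictor models [6] and regression with one-sided errors [13].

For $\xi\in\mathbb R^d$ and $t>0$, we define the depth, the cap and the window
$$\Delta_\xi(x):=h_K(\xi)-\langle x,\xi\rangle,\qquad K(\xi,t):=\{x\in K:\Delta_\xi(x)\le t\},$$
$$W(\xi,t):=\{v\in B:|\langle x-y,v\rangle|\le t\text{ for all }x,y\in K(\xi,t)\}.$$
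With $\eta:=\frac12\,64^{-d-1}$, the resolution of the sample in direction $\xi$ is
$$T(\xi):=\inf\{t>0:\text{for some }i,\ X_i\in K(\xi,t)\text{ and }N_i\text{ meets }\xi+\eta W(\xi,t)\}.$$
We write $\|\cdot\|_p$ for the $L^p$ norm with respect to the uniform distribution on $B$.

**Proposition 1.1.** *For every configuration with $X_i\in K\cap H_i$, every minimiser in (1.1) and every $p\in[1,\infty]$,*
$$\delta_p(\widehat K,K)\le2^{d+5}\,\|T\|_p.$$

In words, an observation is useful in direction $\xi$ if its source lies in the cap and its normal lies in the window. A wide cap receives many sources but has a small window. By polarity, the product of the two volumes is always at least of order $t^d$. This reciprocity between a cap and its polar counterpart is known from polytope approximation, see Arya et al. [1]. The windows play the role of the Macbeath regions in [1, 2].

## 2. Minimax theory

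For $\alpha\ge0$ and $a>0$, let $\mathcal D^\alpha(a)$ be the set of densities $f$ that vanish outside a convex body $K=K_f$ and satisfy
$$f(x)\ge\frac a{|K|}\left(\frac{\operatorname{dist}(x,\partial K)}{r_K}\right)^{\alpha}\quad\text{in the interior of }K,\tag{2.1}$$
where $r_K$ is the inradius. No smoothness is required. The class $\mathcal D^0(1)$ consists of the uniform densities on all convex bodies, however thin.

Estimators take values in the non-empty compact convex sets. For a class $\mathcal D$ we set
$$\mathfrak R_p(\widetilde K,\mathcal D):=\sup_{f\in\mathcal D}\frac{\mathbb E_f[\delta_p(\widetilde K,K_f)]}{\operatorname{diam}K_f},\qquad\varphi_{n,p}(\nu):=\begin{cases}n^{-1/\nu},&p<\infty,\\(\log(n)/n)^{1/\nu},&p=\infty.\end{cases}$$

**Theorem 2.1 (Upper bound).** *Let $\alpha\ge0$, $a>0$ and $p\in[1,\infty]$. For all $n\ge d+2$,*
$$\mathfrak R_p(\widehat K,\mathcal D^\alpha(a))\le C(d,\alpha,a,p)\,\varphi_{n,p}(d+\alpha).$$

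The matching lower bound holds even if $f$ is known to lie in one of the Sobolev ellipsoids of [3],
$$\mathcal W^\beta(L):=\Big\{f\in L^2(\mathbb R^d):\int(1+\|\xi\|^2)^\beta|\mathcal F[f](\xi)|^2\,\mathrm d\xi\le L\Big\},$$
where $\mathcal F$ is the Fourier transform.

**Theorem 2.2 (Lower bound).** *Let $\alpha\ge0$, $0<a\le2^{-\alpha}$ and $0<\beta<\alpha+1/2$. There are $L_{\alpha,\beta,d}>0$ and $c(d,\alpha)>0$ such that, for $L\ge L_{\alpha,\beta,d}$, $p\in[1,\infty]$, all large $n$ and every estimator $\widetilde K$,*
$$\mathfrak R_p(\widetilde K,\mathcal D^\alpha(a)\cap\mathcal W^\beta(L))\ge c(d,\alpha)\,\varphi_{n,p}(d+\alpha).$$

Thus $\widehat K$ is rate optimal for all $\alpha$ and $p$ at once, with no price for adaptation.

For a direct uniform sample, the Hausdorff rate depends on the shape. It is $(\log(n)/n)^{2/(d+1)}$ for smooth bodies and $n^{-1/d}$ for polytopes [4]. In tomography no shape is polynomially easier than another.

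**Theorem 2.3 (Lower bound at every body).** *For every convex body $K$ there are $c(K)>0$ and convex bodies $K_n\subset K$, with $\delta_\infty(K_n,K)=O(n^{-1/d})$, such that for all large $n$ and every estimator $\widetilde K$,*
$$\max_{M\in\{K,K_n\}}\mathbb E_{\mathbf 1_M/|M|}[\delta_\infty(\widetilde K,M)]\ge c(K)\,n^{-1/d}.$$

**Remark 2.4.** Convexity is essential. The ball $B$ and the ball with a central hole of radius $\varepsilon$ have Hausdorff distance $\varepsilon$. For the uniform densities on these sets, Lemma 4.2 with $F=\mathbf 1_B$ and $G=\mathbf 1_{\varepsilon B}$ gives a Kullback–Leibler divergence $O(\varepsilon^{2d-1})$ per observation. Once holes are allowed, no estimator improves on $n^{-1/(2d-1)}$, the reciprocal of the largest cut-off admitted in the theory of [3].

## 3. Lower-dimensional flats and adaptation

In three-dimensional PET one records lines rather than planes. We therefore let $0\le k\le d-1$ and observe $H_i=X_i+N_i^\perp$, where $N_i$ is a uniform linear subspace of dimension $d-k$, independent of $X_i$. Definition (1.1) and Proposition 1.1 apply without change. So does (1.2), with $S_i$ drawn uniformly from the unit sphere of $N_i$. For $k=0$ the sample is observed directly and $\widehat K$ is its convex hull.

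For $r>0$, let $\mathcal D^\alpha(a,r)$ consist of those $f\in\mathcal D^\alpha(a)$ whose support $K$ is a union of balls of radius $r\operatorname{diam}K$.

**Theorem 3.1 (Minimax rates for $k$-flats).** *Let $\alpha\ge0$, $0<a\le2^{-\alpha}$, $0<r\le1/10$ and $p\in[1,\infty]$. As $n\to\infty$, both $\mathfrak R_p(\widehat K,\mathcal D)$ and $\inf_{\widetilde K}\mathfrak R_p(\widetilde K,\mathcal D)$ have exact order*

1. *$n^{-1/(d+\alpha)}$, if $\mathcal D=\mathcal D^\alpha(a)$ and $0\le k\le d-2$;*
2. *$\varphi_{n,p}\big(\alpha+\frac{d+k+1}2\big)$, if $\mathcal D=\mathcal D^\alpha(a,r)$ and $0\le k\le d-1$.*

For $k=0$, results of this type go back to [16, 9, 4].

Over general convex bodies, the minimax rate is thus the same for all $k$ and $p$, except for one logarithmic factor when $k=d-1$ and $p=\infty$. The loss of information becomes polynomial only on smooth bodies, and $\widehat K$ adapts to them. For lines in $\mathbb R^3$ and a uniform source, the Hausdorff rate is $n^{-1/3}$ in general and $(\log(n)/n)^{2/5}$ for smooth bodies. We do not determine sharp constants, or the exact rate for the volume of the symmetric difference.

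## 4. Appendix

The dimension $k$ is arbitrary unless we specify it. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters of the statement being proved. The letter $c$ denotes a positive constant of the same kind.

### 4.1. Useful inequalities

For standard convex geometry we refer to [17]. By John's theorem, every convex body $M$ satisfies $z+E\subset M\subset z+dE$ for some point $z$ and centred ellipsoid $E$. If $M=-M$, one can achieve $E\subset M\subset\sqrt d\,E$. Writing $^\circ$ for the polar body, we obtain
$$|M-M|\asymp|M|,\qquad|M|\,|(M-M)^\circ|\asymp1.\tag{4.1}$$

The next lemma follows from Assouad's lemma and a Fano-type bound, see [18, Theorem 2.12 and Proposition 2.3].

**Lemma 4.1.** *Let $P_\omega$, $\omega\in\{0,1\}^J$, be probability measures. Suppose that $\mathrm{KL}(P_{\omega'},P_\omega)\le\kappa$ whenever $\omega'$ arises from $\omega$ by changing a single one into a zero. Let $\widehat\omega$ be any estimator of $\omega$.*

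*(i) If $\kappa\le1$, then $\max_\omega\mathbb E_\omega[\#\{j:\widehat\omega_j\ne\omega_j\}]\ge J/8$.*

*(ii) If $J\ge2$ and $\kappa\le\log(J)/16$, then $\max_\omega P_\omega(\widehat\omega\ne\omega)\ge1/8$.*

For an integrable $F\ge0$ with $\int F>0$, let $\mathcal R[F](H)$ be its integral over the flat $H$. Let $\mathbb P_F$ be the law of $H_1$ when $f=F/\int F$.

**Lemma 4.2.** *If $0\le G\le F$ and $\int G\le\frac12\int F$, then*
$$\mathrm{KL}(\mathbb P_{F-G},\mathbb P_F)\le\frac4{\int F}\int G(x)\,\mathbb E\Big[\frac{\mathcal R[G]}{\mathcal R[F]}(x+N_1^\perp)\Big]\mathrm dx.$$

*Proof.* Put $\varrho:=\mathcal R[G]/\mathcal R[F]\in[0,1]$. The likelihood ratio equals $(1-\varrho)\int F/\int(F-G)$. The divergence is at most the variance of this ratio under $\mathbb P_F$, and hence at most $4\int\varrho^2\,\mathrm d\mathbb P_F$. Finally, $\varrho\,\mathrm d\mathbb P_F=(\int G/\int F)\,\mathrm d\mathbb P_G$. ∎

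### 4.2. Proof of Section 1

Let $x_\xi\in K$ be a point with $\Delta_\xi(x_\xi)=0$.

**Lemma 4.3.** *Let $\xi\in\mathbb R^d$ and $t>0$.*

*(i) For $\lambda\ge1$, we have $K(\xi,\lambda t)-x_\xi\subset\lambda(K(\xi,t)-x_\xi)$ and $W(\xi,t)\subset W(\xi,\lambda t)$.*

*(ii) If $\zeta\in\xi+\frac12W(\xi,t)$, then*
$$K(\xi,t)\subset K(\zeta,2t),\qquad K(\zeta,t)\subset K(\xi,2t),\qquad\tfrac12W(\xi,t)\subset W(\zeta,t)\subset2W(\xi,t).$$

*Proof.* Contracting $K$ towards $x_\xi$ by the factor $1/\lambda$ divides all depths by $\lambda$. This gives (i).

For (ii), put $v:=\zeta-\xi$. By (i),
$$|\langle x-x_\xi,v\rangle|\le\tfrac12\max\{t,\Delta_\xi(x)\}\qquad\text{for }x\in K.$$
Hence $\Delta_\zeta(x_\xi)=\max_{x\in K}\{\langle x-x_\xi,v\rangle-\Delta_\xi(x)\}$ lies in $[0,t/2]$. Moreover,
$$\Delta_\zeta(x)=\Delta_\zeta(x_\xi)+\Delta_\xi(x)-\langle x-x_\xi,v\rangle.$$
This is at most $2t$ if $\Delta_\xi(x)\le t$, and it exceeds $t$ if $\Delta_\xi(x)>2t$. The inclusions of the caps follow. By (i), the difference body of each of $K(\xi,t)$ and $K(\zeta,t)$ lies in twice that of the other. This gives the inclusions of the windows. ∎

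*Proof of Proposition 1.1.* Put $g:=h_{\widehat K}-h_K$. We first bound $g_+$ by $g_-$, using minimality. We then bound $g_-$ by $T$ and a small multiple of $g_+$, using $\widehat Y_i\in H_i$. It suffices to treat $p<\infty$, since the case $p=\infty$ follows in the limit.

*Step 1.* Let $\mathcal V$ be the vertex set of $\widehat K$. Fix $y\in\mathcal V$ and put
$$\Gamma:=\{\xi\in B:h_{\widehat K}(\xi)=\langle y,\xi\rangle\}.$$
As $y$ varies, these convex bodies partition $B$ up to null sets. For $\tau\in(0,1)$ define
$$M_\tau:=\operatorname{conv}\big((\mathcal V\setminus\{y\})\cup((1-\tau)y+\tau K)\big).$$
This set is a transversal. Indeed, write $\widehat Y_i=\sum_{u\in\mathcal V}\lambda_uu$ as a convex combination and put $\mu:=\lambda_y\tau/(1-\tau)$. The point
$$\frac{\widehat Y_i+\mu X_i}{1+\mu}=\frac1{1+\mu}\Big(\sum_{u\ne y}\lambda_uu+\frac{\lambda_y}{1-\tau}\big((1-\tau)y+\tau X_i\big)\Big)$$
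lies in $H_i\cap M_\tau$.

The mean width of a set $M$ is proportional to $\int_Bh_M$, so $\int_B(h_{M_\tau}-h_{\widehat K})\ge0$. The quotients $(h_{M_\tau}-h_{\widehat K})/\tau$ are uniformly bounded on $B$ and tend to $-g\mathbf 1_\Gamma$ almost everywhere as $\tau\to0$. Therefore
$$\int_\Gamma g_+\le\int_\Gamma g_-.$$

On $\Gamma$ the function $g$ is concave. If $\xi_0$ maximises it there, then $g(\xi_0)\le2g_+((\xi_0+\xi)/2)-g(\xi)$ for all $\xi\in\Gamma$. Integration gives
$$|\Gamma|\max_\Gamma g\le(2^{d+1}-1)\int_\Gamma g_++\int_\Gamma g_-\le2^{d+1}\int_\Gamma g_-.$$
Applying Jensen's inequality and summing over the vertices, we get
$$\|g_+\|_p\le2^{d+1}\|g_-\|_p.\tag{4.2}$$

*Step 2.* Fix $t>0$, write $W_\xi:=W(\xi,t)$, and set
$$A_t:=\{\xi\in B:g(\xi)\le-2t,\ T(\xi)<t\},\qquad G_t:=\{\zeta\in2B:g(\zeta)\ge t/(8\eta)\}.$$
Let $\xi\in A_t$. Caps and windows increase with $t$, so there are $i$ and $v\in\eta W_\xi$ with $X_i\in K(\xi,t)$ and $\xi+v\in N_i$. The vector $z:=\widehat Y_i-X_i$ is orthogonal to $N_i$, and $\langle z,\xi\rangle\le g(\xi)+\Delta_\xi(X_i)\le-t$.

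Let $\ell:=\max_{u\in W_\xi}\langle z,u\rangle$, attained at $u_0$. Then
$$t\le-\langle z,\xi\rangle=\langle z,v\rangle\le\eta\ell.$$
Every $u\in\frac38u_0+\frac18W_\xi$ lies in $\frac12W_\xi$ and satisfies $\langle z,u\rangle\ge\ell/4$. Lemma 4.3(ii) gives $\Delta_{\xi+u}(X_i)\le2t$, so
$$g(\xi+u)\ge\langle z,\xi+u\rangle-2t\ge\frac\ell4-3\eta\ell\ge\frac\ell8\ge\frac t{8\eta}.$$
Thus $|G_t\cap(\xi+\frac12W_\xi)|\ge8^{-d}|W_\xi|$ for every $\xi\in A_t$.

*Step 3.* If $\zeta\in\xi+\frac12W_\xi$, then $\xi\in\zeta+W_\zeta$ and $|W_\zeta|\le2^d|W_\xi|$ by Lemma 4.3(ii). Fubini's theorem yields
$$|A_t|\le8^d\int_{A_t}\int_{G_t}\frac{\mathbf 1\{\zeta\in\xi+\frac12W_\xi\}}{|W_\xi|}\,\mathrm d\zeta\,\mathrm d\xi\le16^d|G_t|.$$
Since $g$ is positively homogeneous, it follows that
$$|B\cap\{g_-\ge2t\}|\le|B\cap\{T\ge t\}|+32^d\,|B\cap\{16\eta g_+\ge t\}|.$$
We integrate against $pt^{p-1}\mathrm dt$, take $p$-th roots and use (4.2):
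$$\|g_-\|_p\le2\|T\|_p+32^{d+1}\eta\|g_+\|_p\le2\|T\|_p+\tfrac12\|g_-\|_p.$$
Hence $\|g_-\|_p\le4\|T\|_p$ and $\|g\|_p\le2^{d+4}\|T\|_p$. In polar coordinates, $\delta_p(\widehat K,K)=(1+p/d)^{1/p}\|g\|_p\le2\|g\|_p$. ∎

### 4.3. Proofs of Section 2

*Proof of Theorem 2.1.* By scaling, assume $\operatorname{diam}K=1$. Let $\xi\in B$ and $t\in(0,1]$. Then $K(\xi,1)=K$, so $K(\xi,t)$ contains a translate of $tK$. Also $tB\subset W(\xi,t)\subset B$ and $\xi\in W(\xi,t)$. Put $q(\xi,t):=\mathbb P(X_1\in K(\xi,t))$. We use two lemmas, which are proved afterwards.

**Lemma 4.4.** *We have $q(\xi,t)\gtrsim t^\alpha|K(\xi,t)|/|K|$ and $q(\xi,t)\,|W(\xi,t)|\gtrsim t^{d+\alpha}$.*

**Lemma 4.5.** *Every convex body $A\subset2B$ satisfies $\mathbb P(N_1\cap A\ne\emptyset)\gtrsim|A|^{k/(d-1)}$.*

Fix $t$. Say that observation $i$ *covers* $\zeta\in B$ if $X_i\in K(\zeta,t)$ and $N_i$ meets $\zeta+\frac\eta4W(\zeta,t)$. By independence and Lemma 4.5, this has probability
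$$\pi(\zeta,t)\gtrsim q(\zeta,t)\,|W(\zeta,t)|^{k/(d-1)}.\tag{4.3}$$
Clearly $\mathbb P(T(\xi)>t)\le e^{-n\pi(\xi,t)}$.

If some $\zeta\in\xi+\frac\eta2W(\xi,t)$ is covered, then $T(\xi)\le2t$ by Lemma 4.3. So $T(\xi)>2t$ implies that no point of the set
$$(1-\tfrac\eta4)\xi+\tfrac\eta4W(\xi,t)\subset B\cap\big(\xi+\tfrac\eta2W(\xi,t)\big)$$
is covered. The integral of $|W(\zeta,t)|^{-1}$ over this set is at least $(\eta/8)^d$. Markov's inequality, applied to the integral of this weight over all uncovered points, gives
$$\mathbb P(\|T\|_\infty>2t)\lesssim\int_B|W(\zeta,t)|^{-1}e^{-n\pi(\zeta,t)}\,\mathrm d\zeta.\tag{4.4}$$

By (4.3) and Lemma 4.4,
$$\pi(\zeta,t)\gtrsim t^\nu\qquad\text{for all }\zeta\in B,\ t\in(0,1],\tag{4.5}$$
with $\nu=d+\alpha$. The rest of the proof works for any $\nu$ satisfying (4.5).

By (4.4), $\mathbb P(\|T\|_\infty>2t)\lesssim t^{-d}e^{-cnt^\nu}$. In particular, $\Omega:=\{\|T\|_\infty\le1\}$ satisfies $\mathbb P(\Omega^c)\lesssim e^{-cn}$. For $p<\infty$,
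$$\mathbb E[\|T\|_p^p\mathbf 1_\Omega]\le\int_0^1pt^{p-1}e^{-cnt^\nu}\mathrm dt\lesssim n^{-p/\nu}.$$
For $p=\infty$, we use $\mathbb E[\|T\|_\infty\mathbf 1_\Omega]\le2t+\mathbb P(2t<\|T\|_\infty\le1)$ with $t$ a large multiple of $(\log(n)/n)^{1/\nu}$. In both cases Proposition 1.1 gives
$$\mathbb E[\delta_p(\widehat K,K)\mathbf 1_\Omega]\lesssim\varphi_{n,p}(\nu).$$

Finally, $w(\widehat K)\le w(K)$ and (1.2) imply $\delta_\infty(\widehat K,K)\lesssim1/\gamma$. A union bound over a $\tau$-net of the sphere gives $\mathbb P(\gamma\le\tau)\lesssim\tau^{-(d-1)}\tau^{d+2}=\tau^3$. Hence $\mathbb E[\gamma^{-2}]\lesssim1$, and by the Cauchy–Schwarz inequality the contribution of $\Omega^c$ is exponentially small. ∎

*Proof of Lemma 4.4.* Write $M:=K(\xi,t)$, and let $x_0$ be the centre of a largest ball in $K$. The set $(1-\frac t2)K(\xi,\frac t2)+\frac t2x_0$ lies in $M$ and has volume at least $4^{-d}|M|$. Its distance from $\partial K$ is at least $tr_K/2$. The first claim now follows from (2.1).

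Next, $W(\xi,t)=W_0\cap B$ with $W_0:=t(M-M)^\circ$. Both $W_0$ and $B$ lie in $(K-K)^\circ$. By (4.1), $|W_0+B|\lesssim1/|K|$ and $|W_0|\asymp t^d/|M|$. The function $z\mapsto|W_0\cap(z+B)|^{1/d}$ is even, and it is concave on its support by the Brunn–Minkowski inequality. It is therefore largest at zero, and
$$|W_0|\,|B|=\int|W_0\cap(z+B)|\,\mathrm dz\le|W_0+B|\,|W_0\cap B|.$$
Thus $|W(\xi,t)|\gtrsim t^d|K|/|M|$, which gives the second claim. ∎

*Proof of Lemma 4.5.* After permuting and reflecting coordinates, the cone $\{\zeta_d\ge\max_l|\zeta_l|\}$ contains at least a fraction $1/(2d)$ of the volume of $A$. Project this part of $A$ from the origin onto $\{\zeta_d=1\}$. The image is a convex subset of $[-1,1]^{d-1}\times\{1\}$ with $(d-1)$-volume $\gtrsim|A|$.

By John's theorem, the image contains a rectangular box of comparable volume. The $k$ longest edges at a vertex of this box span a face $A'$ with $k$-volume $\gtrsim|A|^{k/(d-1)}$. The linear span of $A'$ has dimension $k+1$. By invariance, $N_1$ almost surely intersects this span in a uniformly distributed line.

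The set $A'$ lies in $\sqrt d\,B$, and its affine hull has distance at least one from the origin. So the line meets $A'$ with probability $\gtrsim|A|^{k/(d-1)}$. When it does, it also meets $A$. ∎

*Proof of Theorem 2.2.* We add bumps of height $\varepsilon$ and width $\sqrt\varepsilon$ to the unit ball, as is done for direct samples in [16, 4]. The properties of the construction are stated as three lemmas and verified afterwards.

Let $\varepsilon\le1/4$ be small, and let $s_1,\dots,s_J$ be a maximal $6\sqrt\varepsilon$-separated subset of the sphere. Then $J\asymp\varepsilon^{-(d-1)/2}$. For $z=(z',z_d)$ put $A_jz:=O_j(\sqrt\varepsilon z',\varepsilon z_d)$, where $O_j$ is orthogonal and maps the last basis vector $e_d$ to $s_j$. Set $Q_j:=s_j+A_jB$.

Fix a smooth $\psi\ge0$ supported in $B$ with $\psi(0)>0$, such that $\psi$, $\|\nabla\psi\|$ and the operator norm of $\nabla^2\psi$ are at most $1/10$. For $\omega\in\{0,1\}^J$ define
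$$\phi_\omega(x):=1-\|x\|^2+\varepsilon\sum_j\omega_j\psi(A_j^{-1}(x-s_j)),\qquad K_\omega:=\{\phi_\omega\ge0\},$$
$$F_\omega:=(\phi_\omega)_+^\alpha,\qquad f_\omega:=F_\omega\Big/\int F_\omega,$$
where $t_+^0:=\mathbf 1\{t>0\}$. Note that $B\subset K_\omega\subset\sqrt{1+\varepsilon}\,B$. In the coordinates $x=s_j+A_jz$ on $Q_j$,
$$\phi_\omega/\varepsilon=\Lambda+\omega_j\psi,\qquad\Lambda(z):=-2z_d-\|z'\|^2-\varepsilon z_d^2.\tag{4.6}$$

**Lemma 4.6.** *The set $K_\omega$ is a convex body, and $f_\omega\in\mathcal D^\alpha(2^{-\alpha},1/10)$.*

**Lemma 4.7.** *For $0<\beta<\alpha+1/2$, all $f_\omega$ lie in $\mathcal W^\beta(L_{\alpha,\beta,d})$, with $L_{\alpha,\beta,d}$ independent of $\varepsilon$.*

**Lemma 4.8.** *Put $\nu:=\alpha+(d+k+1)/2$.*

*(i) There are $c_0>0$ and disjoint sets $\Sigma_j\subset\mathbb S^{d-1}$ with $\sigma(\Sigma_j)\asymp1/J$ such that, on $\Sigma_j$, we have $h_{K_\omega}=1$ if $\omega_j=0$ and $h_{K_\omega}\ge1+c_0\varepsilon/2$ if $\omega_j=1$.*

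*(ii) If $\omega'$ arises from $\omega$ by changing a single one into a zero, then $\mathrm{KL}(\mathbb P_{F_{\omega'}},\mathbb P_{F_\omega})\lesssim\varepsilon^\nu$.*

Given $\widetilde K$, let $\widehat\omega_j$ indicate whether the mean of $h_{\widetilde K}$ over $\Sigma_j$ exceeds $1+c_0\varepsilon/4$. By (i),
$$\delta_1(\widetilde K,K_\omega)\gtrsim\frac\varepsilon J\,\#\{j:\widehat\omega_j\ne\omega_j\},\qquad\delta_\infty(\widetilde K,K_\omega)\gtrsim\varepsilon\,\mathbf 1\{\widehat\omega\ne\omega\}.$$
By (ii), the laws of the full sample satisfy the assumption of Lemma 4.1 with $\kappa\lesssim n\varepsilon^\nu$. Choose $\varepsilon=c\,\varphi_{n,p}(\nu)$ with $c$ small. For $p<\infty$ we apply Lemma 4.1(i). For $p=\infty$ we apply Lemma 4.1(ii), noting that $\log J\sim\frac{d-1}{2\nu}\log n$.

In both cases the maximal risk is $\gtrsim\varphi_{n,p}(\nu)$. For $k=d-1$ we have $\nu=d+\alpha$, as claimed. ∎

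*Proof of Lemma 4.6.* On $Q_j$ we have $\|x\|\ge3/4$ and
$$\langle x,\nabla\phi_\omega(x)\rangle=-2\|x\|^2+\omega_j\langle e_d+\varepsilon z,\nabla\psi(z)\rangle.$$
Hence $\langle x,\nabla\phi_\omega(x)\rangle\le-\|x\|^2$ everywhere. So $K_\omega$ is star-shaped with smooth boundary, and $\|\nabla\phi_\omega\|\ge1$ on that boundary. Integration along rays gives $\phi_\omega\ge\frac12\operatorname{dist}(\cdot,\partial K_\omega)$ on $K_\omega$. Since $\phi_\omega\le1$ and $r_{K_\omega}\ge1$, inequality (2.1) holds with $a=2^{-\alpha}$.

By (4.6), a vector $A_jv$ tangent to $\partial K_\omega$ at a point of $Q_j$ satisfies $|v_d|\le\frac32\|v'\|$. For such $v$,
$$\varepsilon\|v'\|^2\le-\nabla^2\phi_\omega(A_jv,A_jv)\le4\varepsilon\|v'\|^2\le4\|A_jv\|^2.$$
Outside the $Q_j$ the boundary is the unit sphere. Thus all principal curvatures lie in $(0,4]$.

A closed, connected, locally convex set is convex by the Tietze–Nakajima theorem, so $K_\omega$ is convex. By Blaschke's rolling theorem, a smooth convex body with principal curvatures at most $4$ is a union of balls of radius $1/4$. Finally, $\operatorname{diam}K_\omega\le5/2$. ∎

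*Proof of Lemma 4.7.* The function $t_+^\alpha$ belongs locally to the Sobolev space $H^\beta(\mathbb R)$. Consequently $F_0=(1-\|\cdot\|^2)_+^\alpha$ lies in $H^\beta(\mathbb R^d)$.

The maps $z\mapsto(z',\Lambda(z))$ and $z\mapsto(z',(\Lambda+\psi)(z))$ are diffeomorphisms on $\{\|z\|<2\}$, with all bounds uniform in $\varepsilon$. So $\Phi:=(\Lambda+\psi)_+^\alpha-\Lambda_+^\alpha$, which is supported in $B$, satisfies $\|\Phi\|_{H^\beta}\lesssim1$.

Let $\chi$ be smooth, equal to one on $B$ and supported in $2B$. Consider the linear map
$$u\mapsto\sum_j\omega_j(\chi u)(A_j^{-1}(\cdot-s_j)).$$
The summands have disjoint supports. For integers $m\ge0$, the norm of this map on $H^m$ is therefore $\lesssim(J\varepsilon^{(d+1)/2})^{1/2}\varepsilon^{-m}\lesssim\varepsilon^{1/2-m}$. By interpolation the same bound holds for $m=\beta$. The map sends $\varepsilon^\alpha\Phi$ to $F_\omega-F_0$, so
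$$\|F_\omega-F_0\|_{H^\beta}\lesssim\varepsilon^{\alpha+1/2-\beta}\le1.$$
Since $\int F_\omega\ge\int F_0$, the claim follows. ∎

*Proof of Lemma 4.8.* For (i), choose $c_0\in(0,1)$ with $\psi(c_0e_d)\ge3c_0$, and put $\Sigma_j:=\{s\in\mathbb S^{d-1}:\|s-s_j\|^2\le c_0\varepsilon/2\}$. Let $s\in\Sigma_j$.

If $\omega_j=1$, then $(1+c_0\varepsilon)s_j\in K_\omega$ by (4.6). Hence $h_{K_\omega}(s)\ge(1+c_0\varepsilon)(1-c_0\varepsilon/4)\ge1+c_0\varepsilon/2$. If $\omega_j=0$, then every $x\in K_\omega\setminus B$ has $\|x-s\|\ge4\sqrt\varepsilon$. So $2\langle x,s\rangle\le2+\varepsilon-16\varepsilon$, and $h_{K_\omega}(s)=1$.

For (ii), let $j$ be the changed coordinate. We apply Lemma 4.2 to $F:=F_\omega$ and $G:=F_\omega-F_{\omega'}$. We have $0\le G\le(3\varepsilon)^\alpha\mathbf 1_{Q_j}$, so $\int G\lesssim\varepsilon^{\alpha+(d+1)/2}$. It remains to bound the expectation in Lemma 4.2 by a multiple of $\varepsilon^{k/2}$, for $x\in Q_j\cap K_\omega$. This is trivial for $k=0$.

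For $k\ge1$, let $\theta$ be the length of the orthogonal projection of $s_j$ onto $N_1^\perp$. Then $\mathbb P(\theta\le\tau)\lesssim\tau^k$. Suppose that $\theta\ge4\sqrt\varepsilon$, and put $H:=x+N_1^\perp$. The distance $u$ of $H$ from the origin satisfies
$$1-u^2\ge(\theta-\sqrt\varepsilon)^2-\varepsilon\ge\theta^2/2.$$
Therefore $\mathcal R[F](H)\ge\mathcal R[F_0](H)\asymp(1-u^2)^{\alpha+k/2}\gtrsim\theta^{2\alpha+k}$.

Within $H$, the set $Q_j\cap H$ lies in a ball of radius $\sqrt\varepsilon$ and in a slab of thickness $2\varepsilon/\theta$. So $\mathcal R[G](H)\lesssim\varepsilon^{\alpha+(k+1)/2}/\theta$. For every value of $\theta$ we obtain
$$\frac{\mathcal R[G]}{\mathcal R[F]}(H)\lesssim\min\{1,(\sqrt\varepsilon/\theta)^{k+1}\}.$$
The expectation of the right-hand side is $\lesssim\varepsilon^{k/2}$. ∎

*Proof of Theorem 2.3.* Here $k=d-1$, and we assume $\operatorname{diam}K=1$. Constants may depend on $d$ and $r_K$. We remove a cap of least volume. Put
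$$V(t):=\min_{s\in\mathbb S^{d-1}}|K(s,t)|.$$
This function is increasing, and $V(t)\le2^dV(t/2)$ by Lemma 4.3(i).

**Lemma 4.9.** *For $0<\varepsilon\le t\le1$ and $x\in K$,*

*(i) $V(\varepsilon)\lesssim(\varepsilon/t)^{(d+1)/2}V(t)$;*

*(ii) $\sigma\{s:\Delta_s(x)\le t\}\lesssim t^d/V(t)$.*

Let $\varepsilon$ be small, and let $M:=K(s_0,\varepsilon)$ have volume $V(\varepsilon)$. Put $K':=\{x\in K:\Delta_{s_0}(x)\ge\varepsilon\}$. Then $\delta_\infty(K,K')\ge\varepsilon$. Contracting $K$ towards the centre of a largest inscribed ball shows that $\delta_\infty(K,K')\le\varepsilon/r_K$.

For $x\in M$, we claim that
$$\int\varrho(s)\,\mathrm d\sigma(s)\lesssim\frac{\varepsilon^d}{V(\varepsilon)},\qquad\text{where }\varrho(s):=\frac{\mathcal R[\mathbf 1_M]}{\mathcal R[\mathbf 1_K]}(x+s^\perp).\tag{4.7}$$
Given (4.7), Lemma 4.2 yields $\mathrm{KL}(\mathbb P_{\mathbf 1_{K'}},\mathbb P_{\mathbf 1_K})\lesssim\varepsilon^d$. The theorem then follows from Lemma 4.1(i) with $J=1$, $\varepsilon=cn^{-1/d}$ and $K_n=K'$.

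Since $\varrho$ is even, it suffices to integrate over the directions with $\tau:=\Delta_s(x)\le\Delta_{-s}(x)$. For these, $\tau\le1/2$. The directions with $\tau\le\varepsilon$ contribute $\lesssim\varepsilon^d/V(\varepsilon)$, by $\varrho\le1$ and Lemma 4.9(ii).

For the other directions we bound the two sections in $\varrho$. Each section of $K(s,\tau)$ orthogonal to $s$ is mapped into $K\cap(x+s^\perp)$ by a homothety with centre $x_{-s}$ and ratio at least $1/2$. Hence
$$\mathcal R[\mathbf 1_K](x+s^\perp)\gtrsim V(\tau)/\tau.$$
Let $b(s):=h_{M-M}(s)$ be the width of $M$, which is $\gtrsim\varepsilon$. The body $M$ contains two cones over $M\cap(x+s^\perp)$ with total height $b(s)$. Hence $\mathcal R[\mathbf 1_M](x+s^\perp)\le dV(\varepsilon)/b(s)$.

For $j\ge1$, $t:=2^j\varepsilon\le1$ and $\tau\in(t/2,t]$, we thus have
$$\varrho(s)\lesssim\frac{t\,V(\varepsilon)}{b(s)V(t)}.$$
We split these directions at $b(s)=\lambda\varepsilon$, where $\lambda:=2^{j/(4d)}$.

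If $b(s)\le\lambda\varepsilon$, the segment $[0,s]$ lies in $\lambda\varepsilon(M-M)^\circ$. By (4.1), such directions have measure $\lesssim2^{j/4}\varepsilon^d/V(\varepsilon)$. On them, $\varrho\lesssim2^{-j(d-1)/2}$ by Lemma 4.9(i). They contribute $\lesssim2^{-j/4}\varepsilon^d/V(\varepsilon)$.

By both parts of Lemma 4.9, the directions with $b(s)>\lambda\varepsilon$ contribute
$$\lesssim\frac{t\,V(\varepsilon)}{\lambda\varepsilon V(t)}\cdot\frac{t^d}{V(t)}=\frac{\varepsilon^d}{\lambda V(\varepsilon)}\cdot\frac{V(\varepsilon)^2\,t^{d+1}}{V(t)^2\,\varepsilon^{d+1}}\lesssim2^{-j/(4d)}\frac{\varepsilon^d}{V(\varepsilon)}.$$
Summing over $j$ proves (4.7). ∎

*Proof of Lemma 4.9.* For (i), we may assume by monotonicity that $\varepsilon/t$ is smaller than a fixed constant. Let $M:=K(s,t)$ have volume $V(t)$. Choose a centred ellipsoid $E$ with $d^{-1/2}E\subset M-M\subset E$, and let $\|\cdot\|_E$ be the norm with unit ball $E$. Then
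$$|E|\asymp V(t),\qquad|\langle v,s\rangle|\le\sqrt d\,t\|v\|_E,\qquad\|v\|_E\le\frac{\|v\|}{2r_Kt}.$$
Let $y$ maximise $\Psi(x):=\langle x,s\rangle+\frac t2\|x-x_s\|_E^2$ over $M$. Comparison with $x_s$ gives $\Delta_s(y)\le t/2$. The gradient $\xi:=\nabla\Psi(y)$ satisfies $\|\xi\|\le b_0:=1+1/(2r_K)$. Expanding the quadratic function $\Psi$ at $y$, we get
$$\langle\xi,y-x\rangle\ge\tfrac t2\|x-y\|_E^2\qquad\text{for }x\in M.\tag{4.8}$$
Some $x\in M$ has $\|x-y\|_E\ge1/(2\sqrt d)$. Hence $h_E(\xi)\ge t/(4\sqrt d)$, and in particular $\xi\ne0$.

The convex set $M':=\{x\in K:\langle\xi,y-x\rangle\le b_0\varepsilon\}$ contains $y$ and the cap $K(\xi/\|\xi\|,\varepsilon)$. By (4.8), every $x\in M'\cap M$ satisfies $\|x-y\|_E\le(2b_0\varepsilon/t)^{1/2}$. For small $\varepsilon/t$ this implies $\Delta_s(x)\le3t/4$. So $M'$ contains no point with $\Delta_s=t$, and convexity gives $M'\subset M$.

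In coordinates where $E$ is the unit ball, $M'$ therefore lies in a ball of radius $\lesssim(\varepsilon/t)^{1/2}$. It also lies in a slab of thickness $b_0\varepsilon/h_E(\xi)\lesssim\varepsilon/t$. Thus $V(\varepsilon)\le|M'|\lesssim(\varepsilon/t)^{(d+1)/2}|E|$.

For (ii), the set $D:=\{\xi\in B:\Delta_\xi(x)\le t\}$ is a convex body, and $\sigma\{s:\Delta_s(x)\le t\}\le d|D|$. It contains an ellipsoid $\xi_0+E$ with $|E|\gtrsim|D|$. For $y\in K(\xi_0,t)$ and $v\in E$,
$$\langle y-x,\xi_0\rangle\ge-t,\qquad\langle y-x,\xi_0+v\rangle\le\Delta_{\xi_0+v}(x)\le t.$$
So $K(\xi_0,t)\subset x+2tE^\circ$. Since $\|\xi_0\|\le1$, we conclude that $V(t)\le|K(\xi_0,t)|\lesssim t^d/|D|$. ∎

### 4.4. Proof of Section 3

*Proof of Theorem 3.1.* Put $\vartheta:=k/(d-1)$. For the upper bounds we assume $\operatorname{diam}K=1$ and keep the notation from the proof of Theorem 2.1.

*Upper bound in part 1.* That proof already covers $p<\infty$. For $p=\infty$, let $u:=|W(\zeta,t)|^{-1}\ge1/|B|$. By (4.3) and Lemma 4.4, $\pi(\zeta,t)\gtrsim t^{d+\alpha}u^{1-\vartheta}$. Since $\vartheta<1$, there is a constant $c'>0$ with
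$$\sup_{u\ge1/|B|}u\exp(-cyu^{1-\vartheta})\lesssim e^{-c'y}\qquad\text{for }y\ge1.$$
So (4.4) gives $\mathbb P(\|T\|_\infty>2t)\lesssim\exp(-c'nt^{d+\alpha})$ for $t\le1$. Integration yields $\mathbb E[\|T\|_\infty\mathbf 1_\Omega]\lesssim n^{-1/(d+\alpha)}$. We conclude as before.

*Lower bound in part 1.* Let $K:=[0,1]^d$ and $K':=K\cap\{\sum_lx_l\ge\varepsilon\}$. If all coordinates of $s$ are negative, then $h_K(s)-h_{K'}(s)=\varepsilon\min_l|s_l|$. Hence $\delta_1(K,K')\gtrsim\varepsilon$. Define $F$ and $G$ by
$$F=\operatorname{dist}(\cdot,\partial K)^\alpha\mathbf 1_K,\qquad F-G=\operatorname{dist}(\cdot,\partial K')^\alpha\mathbf 1_{K'}.$$
After normalisation, $F$ and $F-G$ both belong to $\mathcal D^\alpha(1)$.

If $\sum_lx_l\ge4\varepsilon$, then $(\sum_lx_l-\varepsilon)/\sqrt d\ge\min_lx_l$, and so $G(x)=0$. Thus $\int G\lesssim\varepsilon^{d+\alpha}$, and by Lemma 4.2 the divergence is $\lesssim\varepsilon^{d+\alpha}$. We apply Lemma 4.1(i) with $J=1$ and $\varepsilon=cn^{-1/(d+\alpha)}$.

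*Part 2.* The point $x_\zeta$ lies in a ball of radius $r$ contained in $K$. Hence $|K(\zeta,t)|\gtrsim t^{(d+1)/2}$ for $\zeta\in B$ and $t\le1$. By (4.3) and both bounds of Lemma 4.4,
$$\pi\gtrsim q^{1-\vartheta}(q|W|)^\vartheta\gtrsim t^{(1-\vartheta)(\alpha+(d+1)/2)+\vartheta(d+\alpha)}=t^{\alpha+(d+k+1)/2}.$$
This is (4.5) with $\nu=\alpha+(d+k+1)/2$, which gives the upper bound. The lower bound was obtained for every $k$ in the proof of Theorem 2.2, because $f_\omega\in\mathcal D^\alpha(a,r)$ by Lemma 4.6. ∎
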